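# Same Differential Inclusion, Different Limits: Reward Noise Can Decide What Linear Q-learning and SARSA(0) Learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gopalan and Thoppe (2022) showed that $\epsilon$-greedy linear Q-learning and SARSA(0) converge to invariant sets of a Differential Inclusion (DI), assuming independent stationary sampling and a positive-definiteness condition. We show that, in the same setting, the DI can leave most of the limit undecided. For each $d\ge3$, we construct a Markov decision process with $d$ features and aliased states whose DI has a polytope of equilibria of dimension $d-\lceil\log_2(d+1)\rceil$. Adding suitable bounded zero-mean noise to the rewards makes any prescribed relative interior point the almost sure limit, from every initial point and for all nonincreasing Robbins–Monro stepsizes. Noises that agree in any given finite number of moments can yield the best and the worst policy. For generic features and rewards, this dimension cannot be exceeded. We also give an example in which SARSA(0) learns an optimal policy while Expected SARSA, which has the same DI, learns a worst one.

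## 1 Introduction

Algorithms in Reinforcement Learning (RL) are commonly analyzed through their mean update. One writes

$$\theta_{n+1}=\theta_n+\alpha_n[f(\theta_n)+M_{n+1}],\tag{1}$$

where $M_{n+1}$ is a martingale difference, and argues that the noise averages out as the stepsize $\alpha_n$ decays. Under $\epsilon$-greedy exploration, $f$ is discontinuous. Gopalan and Thoppe (2022) handle this by passing to the DI

$$\dot\theta\in h(\theta),\qquad h(\theta)=\bigcap_{\rho>0}\overline{\mathrm{co}}\,f(B(\theta,\rho)),\tag{2}$$

where $B(\theta,\rho)$ is an open ball. They prove that linear Q-learning and SARSA(0) converge to an internally chain transitive invariant set of (2), and describe the DI as completely governing the limiting behavior.

Their theorem does not say which invariant set is reached. When there are several attractors, this is naturally left to initialization and chance. One might still hope that a finer analysis, using $f$ and perhaps the noise covariance, would identify the limit whenever all runs share the same one.

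We show that this is impossible. In our example, the limit does not depend on the initial point, the sample path, or the (nonincreasing) stepsize sequence. Yet the law of the reward noise can place it anywhere inside a polytope, while the transition probabilities, the features, all value functions, and $f$ remain fixed. No finite number of noise moments removes the ambiguity.

The polytope has dimension $d-\lceil\log_2(d+1)\rceil$, and we prove a matching upper bound for generic features and rewards. The construction uses aliasing, meaning that distinct states share their features, as they do under state aggregation. Without aliasing, there are generically only finitely many equilibria.

**Related Work:** Chattering in SARSA was reported by Gordon (1996). Multiple fixed points and convergence to poor policies appear in Young and Sutton (2020) and in the later versions of Gopalan and Thoppe (2022); see also Mehta and Meyn (2026). Those examples trace the outcome to the mean update. Here a single mean update produces both the best and the worst outcome. Borkar and Shah (2023) sharpen (2) to Filippov's inclusion under an absolute continuity assumption. The two inclusions coincide in our main example.

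It is well known that sliding along an intersection of discontinuity surfaces is ambiguous (Alexander and Seidman, 1998). The closest works are Dieci and Elia (2016), whose experiments suggest that Euler schemes with random steps cover the range of Filippov motions, and Jeffrey, Kafanas and Simpson (2018), who compare regularizations and numerically compute the motion selected by Brownian noise. The idea of averaging over a fast stationary process comes from this literature; see also Kulik and Pilipenko (2020) and, for a related averaging question in gradient descent, Borkar (2026). Our contribution is to solve the inverse problem, within RL: we construct time-homogeneous reward noise that selects a prescribed limit.

Queueing theory has analogous phenomena. Stability can depend on distributions beyond their means (Dai et al., 2004), and two moments need not determine waiting times (Gupta et al., 2010).

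## 2 Setup and Main Result

Fix a discount factor $\gamma\in[0,1)$ and exploration parameters $\epsilon\in(0,1)$ and $\epsilon'\in[0,1]$. A *mean model* on finite state and action spaces $\mathcal S,\mathcal A$ consists of a transition kernel $P$, expected rewards $r(s,a)$, and a feature matrix $\Phi$ with rows $\phi(s,a)^T$, where $\phi(s,a)\in\mathbb R^d$. A *noise* assigns a compactly supported zero-mean law on $\mathbb R$ to each pair $(s,a)$. Together they define a Markov Decision Process (MDP).

We study the scheme of Gopalan and Thoppe (2022):

$$\theta_{n+1}=\theta_n+\alpha_n\big[r(s_n,a_n)+\xi_n+\gamma\phi(s_n',a_n')^T\theta_n-\phi(s_n,a_n)^T\theta_n\big]\phi(s_n,a_n).\tag{3}$$

The $\epsilon$-greedy policy acts uniformly at random with probability $\epsilon$. Otherwise it maximizes $\phi(s,a)^T\theta_n$, breaking ties by a fixed order. The pair $(s_n,a_n)$ is drawn afresh from this policy's stationary distribution. Then $s_n'\sim P(\cdot|s_n,a_n)$, the action $a'_n$ is $\epsilon'$-greedy, and $\xi_n$ is drawn independently from the noise law at $(s_n,a_n)$. Q-learning is the case $\epsilon'=0$, and SARSA(0) is the case $\epsilon'=\epsilon$.

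If these samples are generated using a fixed deterministic policy $\mathbf a$ in place of the greedy one, the mean update is an affine function $b_{\mathbf a}-A_{\mathbf a}\theta$. Thus (3) has the form (1), with $f(\theta)=b_{\mathbf a}-A_{\mathbf a}\theta$ for the policy $\mathbf a$ that is greedy at $\theta$. **Neither $f$ nor the DI depends on the noise.** We use the following conditions.

- $\mathcal B_1$. $\Phi$ has rank $d$.
- $\mathcal B_2$. Every $\epsilon$-greedy policy induces an ergodic chain.
- $\mathcal B_3$. $(\alpha_n)$ is deterministic, positive and nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
- $\mathcal B_4$. $\theta^TA_{\mathbf a}\theta>0$ for all $\theta\neq0$ and all $\mathbf a\in\mathcal A^{\mathcal S}$.

These are the conditions of Gopalan and Thoppe, with monotonicity added in $\mathcal B_3$. A statement holds *on almost all runs* if it holds almost surely for each $\theta_0$ and each sequence satisfying $\mathcal B_3$.

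An *equilibrium* is a point with $0\in h(\theta)$. A set is *invariant* if each of its points lies on a solution of (2) that stays in the set for all $t\in\mathbb R$. Given a surjection $o:\mathcal S\to\mathcal O$, the features *have aliasing $o$* if $\phi(s,a)=\psi(o(s),a)$ for some $\psi$. Finally, let

$$k(d)=d-\lceil\log_2(d+1)\rceil .$$

**Theorem 2.1 (Main Theorem: noise selects the limit).** *For each $d\ge3$, there is a two-action mean model $\mathsf M_d$, with $d$ features and aliasing $o_d$, that satisfies $\mathcal B_1,\mathcal B_2,\mathcal B_4$ and has the following properties.*

*(i) The equilibria form a convex polytope $\Lambda$ of dimension $k(d)$, which contains every compact invariant set of (2).*

*(ii) Let $\mathcal K$ be a compact subset of the relative interior of $\Lambda$, and let $\ell\geq2$. There are noises indexed by $\theta^*\in\mathcal K$, all with the same first $\ell$ moments, under which $\theta_n\to\theta^*$ on almost all runs.*

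*(iii) Let $\eta>0$ and $\ell\ge2$. There are finitely supported noises indexed by $\theta^*\in\Lambda$, all with the same first $\ell$ moments, under which $\limsup_n\|\theta_n-\theta^*\|\le\eta$ on almost all runs. The same noises achieve this for every mean model with aliasing $o_d$ in a neighborhood of $\mathsf M_d$, which may depend on $\eta$ and $\ell$.*

*Proof Outline.* Write $\theta=(x,z)$. The signs of the $m=\lceil\log_2(d+1)\rceil$ coordinates of $x$ determine $m$ greedy actions. The drift pushes $x$ to zero, so these signs chatter. The DI forces each sign to average to zero but leaves their correlations free, and $z$ records those correlations.

A rare, large reward throws $x$ along a diagonal, and the corresponding sign pattern persists while $x$ returns. Spreading such rewards over many geometric scales lets us prescribe the time spent in every orthant, up to a small error. Brouwer's theorem then removes the error. Section 3.1 gives the model and proves (i). Appendix A proves (ii) and (iii).

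**Corollary 2.2 (Best and worst policies).** *For each $\ell\ge2$, there are two finitely supported noises for $\mathsf M_d$ with the same first $\ell$ moments such that, on almost all runs, the following holds. Under the first, the greedy policy is eventually optimal. Under the second, it is eventually suboptimal and has the lowest possible value at every state.*

**Theorem 2.3 (The dimension is sharp).** *Fix $d\ge1$, a kernel satisfying $\mathcal B_2$, and an aliasing $o$ with $|\mathcal O||\mathcal A|\ge d$. For Lebesgue-almost every $\psi$, and then almost every $r$:*

*(i) the equilibria lie in a semialgebraic set of dimension at most $k(d)$;*

*(ii) if $o$ is injective, there are finitely many equilibria.*

*Conversely, for $d\geq3$, every mean model with aliasing $o_d$ sufficiently close to $\mathsf M_d$ has a $k(d)$-dimensional ball of equilibria.*

The proof is in Appendix B.

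**Remark 2.4.** For $\mathsf M_d$, the DI analysis locates the limit in $\Lambda$. By Theorem 2.1, no smaller closed set works for all noises. Moreover, the noises in each family give the update (3) identical conditional moments through order $\ell$, at every $\theta$. Hence a diffusion approximation, or any refinement built from a fixed number of these moments, cannot determine the limit in general.

**Remark 2.5.** Since $k(1)=k(2)=0$ and $k(3)=1$, three features are the fewest that allow a robust continuum of equilibria. The case studies in Section 3 of Gopalan and Thoppe (2022) use two.

## 3 Illustration via Explicit Examples

### 3.1 Case study: One DI with a polytope of possible limits

**The model.** Let $m=\lceil\log_2(d+1)\rceil$, $k=d-m$, $\beta=1/(2k)$, and $\Sigma=\{\pm1\}^m$. As $k\le2^m-1-m$, we can choose distinct sets $I_1,\dots,I_k\subseteq\{1,\dots,m\}$ of size at least two. Put $\chi_j(\tau)=\prod_{i\in I_j}\tau_i$ and $\chi=(\chi_1,\dots,\chi_k)$.

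The actions are $\pm1$, with ties going to $+1$. The process cycles through the following stages in order.

| Stage | States | $\phi(s,a)$ | $r(s,a)$ |
|---|---|---|---|
| Tree $i=1,\dots,m$ | $(a_1,\dots,a_{i-1})$ | $a\,e_i$ | $-1/(1-\epsilon)$ |
| Readout $j=1,\dots,k$ | $(a_1,\dots,a_m,\omega)$ | $\omega\, e_{m+j}$ | $2\omega\chi_j(a_1,\dots,a_m)/(1-\epsilon)^{\#I_j}$ |
| Noise $\tau\in\Sigma$ | one state | $(\tau,0)$ | $0$ |
| Decision $j=1,\dots,k$ | one state | $a\,e_{m+j}$ | $2\beta a$ |

Here $a_i$ is the action taken at tree stage $i$ of the current cycle, and $\omega$ is a fair sign drawn afresh for each readout stage.

Each listed state has a *blank* companion with zero features and zero reward. Every transition to a listed state is routed through its companion, where the process stays for one step. The exception is the companion of the first tree state, which has a self-loop of probability $1/2$. The aliasing $o_d$ identifies the states within each tree stage and no others.

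**The mean update.** Every $\epsilon$-greedy chain is irreducible and aperiodic. Each stage is visited once per cycle, so under every policy it has stationary probability

$$w=\frac1{2(m+2k+2^m)+1}.$$

Every listed state is followed by a blank one, so the bootstrap term in (3) contributes nothing. Using $\sum_\tau\tau\tau^T=2^mI$, we get $A_{\mathbf a}=\mathrm{diag}(w(1+2^m)I_m,\,2wI_k)$ for every $\mathbf a$. This verifies $\mathcal B_1,\mathcal B_2,\mathcal B_4$.

Write $\theta=(x,z)\in\mathbb R^m\times\mathbb R^k$, and let $\sigma(x)\in\Sigma$ be the sign vector of $x$, with $\mathrm{sign}(0)=+1$. The greedy action at tree stage $i$ is $\sigma(x)_i$. Under the $\epsilon$-randomization of any policy with tree actions $\sigma$, the $a_i$ are independent with means $(1-\epsilon)\sigma_i$. Summing over the stages gives the mean update

$$f_\sigma(x,z)=\big(-w\sigma-w(1+2^m)x,\;\;2w(\beta\mathbf 1+\chi(\sigma)-z)\big).\tag{4}$$

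In particular, $f(x,z)=f_{\sigma(x)}(x,z)$.

**Proof of Theorem 2.1(i).** Let $\Pi$ be the set of probability vectors $p$ on $\Sigma$ with $\sum_\tau p_\tau\tau=0$, and put

$$\Theta(p)=\Big(0,\ \beta\mathbf 1+\sum_\tau p_\tau\chi(\tau)\Big).$$

If $x_i\ne0$, every velocity in $h(\theta)$ decreases $|x_i|$ at rate at least $w$. At $x=0$, the set $h(\theta)$ is the convex hull of all the $f_\tau(\theta)$. Hence the set of equilibria is $\Lambda=\Theta(\Pi)$.

The functions $1,\tau_1,\dots,\tau_m,\chi_1,\dots,\chi_k$ are orthogonal on $\Sigma$. Therefore, for $\|c\|_1\le1$,

$$p_\tau=2^{-m}(1+c^T\chi(\tau))\quad\text{satisfies}\quad p\in\Pi,\quad\Theta(p)=(0,\beta\mathbf 1+c).\tag{5}$$

Thus $\dim\Lambda=k$.

A bounded solution on $\mathbb R$ has $x\equiv0$, since otherwise some $|x_i|$ would grow without bound backward in time. It therefore satisfies $\dot\theta=2w(y-\theta)$ with $y(t)\in\Lambda$ almost everywhere. By convexity,

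$$\theta(t)=\int_{-\infty}^t2we^{-2w(t-s)}y(s)\,ds\in\Lambda.\qquad\square$$

**Proof of Corollary 2.2.** The timing of the stages does not depend on the actions. Tree rewards are constant, and a readout reward has conditional mean zero until its sign $\omega$ is drawn. So a policy's value depends only on its $k$ decision actions. It is nondecreasing in each of them, and strictly increasing at the corresponding decision state.

Take $c=\pm\mathbf 1/k$ in (5), and apply Theorem 2.1(iii) with $\eta<1/(2k)$. Eventually all $z_j$ are positive in the first case and negative in the second. The greedy action at decision stage $j$ is $\mathrm{sign}(z_j)$. $\square$

**Deterministic rewards.** Gopalan and Thoppe use rewards of the form $r(s,a,s')$. We add noise only at the noise stages. When it is finitely supported, we can split the following blank state into one copy per atom and pay that atom on the transition. This changes neither $f$ nor the law of the iterates, so the two MDPs of Corollary 2.2 fit their model exactly.

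**Small noise.** Multiplying the tree rewards, the noise, and $x_0$ by $c>0$ replaces $x_n$ by $cx_n$. It leaves $z_n$ and all value differences unchanged. Thus the noises in Corollary 2.2 can be made arbitrarily small in supremum norm if the tree rewards are scaled with them.

### 3.2 Case study: Opposite policies for SARSA(0) and Expected SARSA

Expected SARSA (van Seijen et al., 2009) replaces $\phi(s_n',a_n')$ in SARSA(0) by its conditional expectation over $a_n'$. This reduces the variance and preserves $f$. It can nevertheless reverse the outcome.

**Theorem 3.1.** *For all $\gamma,\epsilon\in(0,1)$, there is a finite two-action MDP with four features and deterministic rewards $r(s,a,s')$, satisfying $\mathcal B_1,\mathcal B_2,\mathcal B_4$ for $\epsilon'=\epsilon$, such that the following holds on almost all runs. The greedy policy of SARSA(0) is eventually optimal. That of Expected SARSA is eventually suboptimal and has the lowest possible value at every state.*

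The construction, given in Appendix C, adds reward noise that makes two chattering actions mostly disagree. Sampling $a_n'$ supplies further noise, on larger scales, that makes them mostly agree.

## 4 Conclusion and Future Directions

When several greedy decisions chatter at aliased states, their correlations can determine what is learned. The DI does not fix these correlations, and neither does any fixed number of noise moments. Generically, the resulting set of possible limit points has dimension at most $d-\lceil\log_2(d+1)\rceil$, and our example attains this value.

Our results concern the independent sampling model (3); we do not treat sampling along a single trajectory. Exact convergence is proved for $\mathsf M_d$ using noise with a density at the noise stages. For finitely supported noise and perturbed models, we prove convergence to within any prescribed distance. The noises are designed for the purpose, and the size of the effect under commonly used reward distributions remains open.

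## A Proof of Main Result

Let $\mathcal F_n$ be the history before step $n$. We write $W(\mu,\mu')=\sup\int G\,d(\mu-\mu')$, the supremum being over 1-Lipschitz $G$.

### A.1 Stability and averaging

We use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy $\mathbb E[U_{n+1}|\mathcal F_n]\le(1+c_n)U_n-D_n+c_n$ with $\sum c_n<\infty$. Then, almost surely, $U_n$ converges and $\sum D_n<\infty$.

**Lemma A.1.** *Consider (3), or Expected SARSA, under $\mathcal B_2$ and $\mathcal B_3$. Suppose $c_0>0$ and $\rho$ satisfy $\theta^TA_{\mathbf a}\theta\ge c_0\|\theta\|^2$ and $\|b_{\mathbf a}\|\le c_0\rho$ for all $\mathbf a,\theta$. Then the following hold almost surely.*

*(a) $\limsup\|\theta_n\|\le\rho$, and $\sum\alpha_nM_{n+1}$ converges.*

*(b) If a vector $c$ satisfies $\limsup_n \mathrm{sign}(c^T\theta_n)\,c^Tf(\theta_n)<0$, then $c^T\theta_n\to0$.*

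*Proof.* The function $U(\theta)=(\|\theta\|-\rho)_+^2$ has a Lipschitz gradient, and $\nabla U^Tf\le-2c_0U$. Since $\|\theta_{n+1}-\theta_n\|\le C\alpha_n(1+\|\theta_n\|)$,

$$\mathbb E[U(\theta_{n+1})|\mathcal F_n]\le(1+C'\alpha_n^2)U(\theta_n)-2c_0\alpha_nU(\theta_n)+C'\alpha_n^2 .$$

Hence $U(\theta_n)\to0$. The conditional variances of $\alpha_nM_{n+1}$ are then summable, which proves (a).

For (b), fix $\eta>0$. From some time on, all increments of $c^T\theta_n$ and all sums of consecutive terms $\alpha_nc^TM_{n+1}$ are smaller than $\eta$ in absolute value. As $\sum\alpha_n=\infty$, the sign of $c^T\theta_n$ changes infinitely often. After each late change, $|c^T\theta_n|$ starts below $\eta$ and stays below $2\eta$ until the next change. $\square$

Choose $n_0$ with $2w\alpha_{n_0}<1$. For a sequence $(g_n)$, define its running average by

$$\langle g\rangle_{n_0}=g_{n_0},\qquad\langle g\rangle_{n+1}=(1-2w\alpha_n)\langle g\rangle_n+2w\alpha_ng_n.$$

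This is a convex combination in which the weight of each fixed term tends to zero. Kronecker's lemma, applied with the increasing sequence $\prod_{l=n_0}^n(1-2w\alpha_l)^{-1}$, shows that

$$\textstyle\sum_n\alpha_ng_n\text{ converges}\quad\Longrightarrow\quad\langle g\rangle_n\to0.\tag{6}$$

Let $\hat p_n(\tau)$ be the running average of $\mathbb 1\{\sigma(x_n)=\tau\}$. In $\mathsf M_d$, Lemma A.1 together with (4) and (6) gives, almost surely,

$$x_n\to0,\qquad z_n-\beta\mathbf 1-\sum_\tau\hat p_n(\tau)\chi(\tau)\to0.\tag{7}$$

It remains to control $\hat p_n$. Call $G\in C^1(\mathbb R^m)$ *admissible* if $\nabla G(X)$ and $G(X)-X^T\nabla G(X)$ are bounded.

**Lemma A.2.** *Assume $\mathcal B_3$. Let $x_{n+1}=x_n+\alpha_nY_{n+1}$ be adapted, with $x_n\to0$ and $\sup_n\mathbb E[\|Y_{n+1}\|^2|\mathcal F_n]<\infty$ almost surely. Put $X_n=x_n/\alpha_n$. For admissible $G$, the sequence*

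$$g_n=\mathbb E[G(X_n+Y_{n+1})-G(X_n)\,|\,\mathcal F_n]$$

*satisfies $\langle g\rangle_n\to0$ almost surely.*

*Proof.* The derivative of $\alpha G(x/\alpha)$ in $\alpha$ is bounded. Hence

$$\alpha_{n+1}G(X_{n+1})-\alpha_nG(X_n)=\alpha_n[G(X_n+Y_{n+1})-G(X_n)]+O(\alpha_n-\alpha_{n+1}).$$

The errors are summable by monotonicity. The left side telescopes, and $|\alpha_nG(X_n)|\le C(\alpha_n+\|x_n\|)\to0$. So the series of first terms on the right converges. Its martingale part also converges, because $G$ is Lipschitz and $\sum\alpha_n^2<\infty$. Thus $\sum\alpha_ng_n$ converges, and (6) applies. $\square$

### A.2 Prescribing the sign frequencies

Set $\lambda=(2-\epsilon)/\epsilon>1$; this particular value matters only in Appendix C. Given $p\in\Pi$, an integer $N\geq1$, and $R\ge1$, put $K_j=R\lambda^j$. A *$(p,N,R)$-ladder* is a family $(\mu_\sigma)_{\sigma\in\Sigma}$ of compactly supported probability measures on $\mathbb R^m$ such that $\mu_\sigma$ has mean $-w\sigma$ and

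$$\mu_\sigma=\sum_{j=1}^{2N^2}\sum_{\tau\in\Sigma}\frac{wp_\tau}{NK_j}\,\delta_{K_j\tau}+\mu'_\sigma,\qquad\mu'_\sigma\ge0,\qquad\int\|y\|^2\mu'_\sigma(dy)\le\frac RN.\tag{8}$$

For such a family, write

$$\mathcal LG(X)=\int[G(X+y)-G(X)]\,\mu_{\sigma(X)}(dy).$$

The following inequality is the core of the proof.

**Lemma A.3.** *Let $\eta\in(0,1)$. There are $N_0$ and $C_0$, depending only on $m,w,\lambda,\eta$, with the following property. For every $(p,N,R)$-ladder with $N\ge N_0$ and every $\tau^*\in\Sigma$, some admissible $C_0$-Lipschitz function $G$ satisfies*

$$\mathcal LG(X)\ge p_{\tau^*}-\eta-\mathbb 1\{\sigma(X)=\tau^*\}\qquad\text{for all }X.$$

*Proof.* Put $\eta'=\eta/4$. If $p_{\tau^*}\le\eta'$, take $G=0$. Assume otherwise.

*Step 1: two homogeneous functions.* Choose a smooth $g$ with $g=0$ on $(-\infty,2]$, $g(t)=t$ for large $t$, and $0\le g'\le1+\eta'$. Decompose $u\in\mathbb R^m$ as $u=s\tau^*+u^\perp$ with $u^\perp\perp\tau^*$. Set

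$$V_1(u)=\|u^\perp\|\,g(s/\|u^\perp\|),$$

with $V_1(u)=\max(s,0)$ when $u^\perp=0$. This function is positively homogeneous of degree one and smooth away from the origin. It vanishes on the open set $\{s<2\|u^\perp\|\}$. At every other nonzero point, $\tau_i^*u_i\ge s-\|u^\perp\|>0$ for all $i$, so $\sigma(u)=\tau^*$. Consequently, for $\tau\in\Sigma$ and $u\ne0$,

$$V_1(\tau)=\mathbb 1\{\tau=\tau^*\},\qquad\nabla V_1(u)^T\sigma(u)\le(1+\eta')\mathbb 1\{\sigma(u)=\tau^*\}.$$

Next choose an even $q$ with $m^{-1/q}\ge1-\eta'$, and let $V_2(u)=m^{-1/q}\|u\|_q$. Then

$$V_2(\tau)=1,\qquad\nabla V_2(u)^T\sigma(u)=m^{-1/q}\big(\|u\|_{q-1}/\|u\|_q\big)^{q-1}\ge1-\eta'.$$

Let $V$ be $V_1-(p_{\tau^*}-\eta')V_2$, multiplied by a fixed smooth cutoff that vanishes near $0$ and equals one for $\|u\|\ge1/2$. Then $\sum_\tau p_\tau V(\tau)=\eta'$, and

$$-\nabla V(u)^T\sigma(u)\ge p_{\tau^*}-3\eta'-\mathbb 1\{\sigma(u)=\tau^*\}\qquad(\|u\|\ge1).\tag{9}$$

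By homogeneity, $\|\nabla V\|\le C$ and $\|\nabla^2V(u)\|\le C/(1+\|u\|)$. Here and below, constants depend only on $m,w,\lambda,\eta$. The function $G(X)=(R/w)V(X/R)$ is admissible and $(C/w)$-Lipschitz.

*Step 2: expansion of $\mathcal LG$.* Put $u=X/R$ and $t=1+\|u\|$. Separate the linear part of $G(X+y)-G(X)$. The remainder is $O(\|y\|^2/R)$, so its integral against $\mu'_\sigma$ is $O(1/N)$. Therefore

$$\mathcal LG(X)=-\nabla V(u)^T\sigma(u)+\frac1N\sum_{j=1}^{2N^2}E_j+O(1/N),$$

where

$$E_j=\lambda^{-j}\sum_\tau p_\tau\big[V(u+\lambda^j\tau)-V(u)-\lambda^j\nabla V(u)^T\tau\big].$$

If $\lambda^j\le t$, then $E_j=O(\lambda^j/t)$. This follows from the Hessian bound when $\lambda^j\sqrt m\le t/2$, and from the gradient bound otherwise.

If $\lambda^j>t$, then $V(u+\lambda^j\tau)-V(u)=\lambda^jV(\tau)+O(t)$. The gradient terms cancel because $\sum p_\tau\tau=0$. Hence $E_j=\eta'+O(t/\lambda^j)$.

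Both kinds of error form geometric series with bounded sums. With $J(u)=\#\{1\le j\le2N^2:\lambda^j>1+\|u\|\}$, we obtain, uniformly in $X$,

$$\mathcal LG(X)=-\nabla V(u)^T\sigma(u)+\eta'J(u)/N+O(1/N).$$

*Step 3: conclusion.* For $\|u\|\ge1$, discard the nonnegative middle term and use (9). For $\|u\|<1$, we have $J(u)\ge2N^2-\log_\lambda2$, so $\mathcal LG(X)\ge2\eta'N-O(1)\ge1$. Both cases give the claim for large $N$. $\square$

**Proposition A.4.** *For each $\eta\in(0,1)$, there are $N$ and $\kappa>0$, depending only on $m,w,\lambda,\eta$, with the following property. Suppose $(x_n)$ is as in Lemma A.2 and, for some $(p,N,R)$-ladder,*

$$\limsup_nW\big(\mathrm{law}(Y_{n+1}|\mathcal F_n),\,\mu_{\sigma(x_n)}\big)\le\kappa\quad\text{a.s.}$$

*Then $\limsup_n\|\hat p_n-p\|_\infty\le\eta$ almost surely.*

*Proof.* Apply Lemma A.3 with tolerance $\eta_0=2^{-m-1}\eta$, and take $N=N_0$ and $\kappa=\eta_0/C_0$. For the function $G$ associated with $\tau$,

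$$g_n\ge p_\tau-2\eta_0-\mathbb 1\{\sigma(x_n)=\tau\}-o(1).$$

Lemma A.2 gives $\liminf\hat p_n(\tau)\ge p_\tau-2^{-m}\eta$ for every $\tau$. Both vectors sum to one, so the claim follows. $\square$

### A.3 The reward noise

For $t\in[0,1]$, let $\nu_t$ put mass $t/(NK_j)$ at $K_j$ for $1\le j\le2N^2$, mass $t/2$ at $-4N$, and the remaining mass at $0$. Its mean is $2Nt-2Nt=0$. For large $R$, we have $\nu_t(\{0\})\ge1/4$.

Give noise stage $\tau$ the law $\nu_{p_\tau}$ for both actions, and use no noise elsewhere. Up to a term of norm at most $m\|x_n\|$, the increment $Y_{n+1}=(x_{n+1}-x_n)/\alpha_n$ equals

$$-\frac{a_ne_i}{1-\epsilon}\ \text{ at tree stage }i,\qquad\xi_n\tau\ \text{ at noise stage }\tau,\qquad0\ \text{ elsewhere}.\tag{10}$$

The conditional law of (10) depends only on $\sigma=\sigma(x_n)$ and has mean $-w\sigma$. It has the form (8), with

$$\int\|y\|^2d\mu'_\sigma=wm\big[(1-\epsilon)^{-2}+8N^2\big].$$

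So these laws form a $(p,N,R)$-ladder for all $p\in\Pi$ once $R$ is large in terms of $N$. Fix such an $R$. Changing each noise law by at most $\kappa'$ in $W$ changes the law of (10) by at most $\sqrt m\,\kappa'$.

**Lemma A.5.** *For $\ell\ge2$ and $\kappa'>0$, there are zero-mean laws $\tilde\nu_t$, affine in $t\in[0,1]$ and supported on a common finite set, whose first $\ell$ moments do not depend on $t$. They satisfy $W(\tilde\nu_t,\nu_t)\le\kappa'$ and $\tilde\nu_t(\{0\})\ge1/8$.*

*Proof.* For $D\ge1$, let $\rho_D$ be the signed measure on $\{0,D,\dots,\ell D\}$ with the same moments of orders $0,\dots,\ell$ as $\nu_1-\delta_0$. Dividing the equation of order $l$ by $D^l$ gives a fixed Vandermonde system. Its right side is $O(D^{-2})$, because the moments of orders $0$ and $1$ vanish. Thus the weights of $\rho_D$ are $O(D^{-2})$. Put

$$\tilde\nu_t=\nu_t-t\rho_D+D^{-3/2}\sum_{i=1}^\ell(\delta_{iD}+\delta_{-iD}-2\delta_0).$$

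For large $D$, this is a zero-mean probability measure with the required mass at $0$. Since $\nu_t=\delta_0+t(\nu_1-\delta_0)$, its first $\ell$ moments do not depend on $t$. Finally, $W(\tilde\nu_t,\nu_t)=O(D^{-1/2})$. $\square$

**Proof of Theorem 2.1(iii).** We may assume $\eta<1$. Take $N,\kappa$ from Proposition A.4 with tolerance $\eta/(2^{m+1}\sqrt k)$, and apply Lemma A.5 with $\kappa'=\kappa/(2\sqrt m)$. For $\theta^*=\Theta(p)$, use $\tilde\nu_{p_\tau}$ at noise stage $\tau$. The proposition and (7) give $\limsup\|\theta_n-\theta^*\|\le\eta/2$ in $\mathsf M_d$.

Now perturb $(P,r,\Phi)$ by at most $\varrho$, keeping the aliasing. Write $o_\varrho(1)$ for quantities that vanish as $\varrho\to0$, uniformly in $p$. For small $\varrho$, condition $\mathcal B_2$ persists, and the stationary distributions, $A_{\mathbf a}$, and $b_{\mathbf a}$ vary continuously. By Lemma A.1(a), the iterates eventually stay in a ball that does not depend on the perturbation.

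Let $H$ be the $m\times d$ matrix whose $i$-th row is $\frac12[\phi(s,+1)-\phi(s,-1)]^T$ for $s$ in tree stage $i$. Redefine $x=H\theta$. On the ball, this changes $x$ by $o_\varrho(1)$. The greedy tree actions are exactly $\sigma(x)$.

The unperturbed mean update (4) does not depend on any other action of the policy. Hence the drift of $(x,z)$ is (4) plus $o_\varrho(1)$. Lemma A.1(b) gives $x_n\to0$, and the second limit in (7) holds up to an error $o_\varrho(1)$.

For each policy, the law of $(s_n,a_n,s_n',a_n')$ changes by $o_\varrho(1)$ in total variation. For each outcome, the increment changes by $o_\varrho(1)$, since the noises have a common finite support. The limiting distance in Proposition A.4 is therefore at most $\kappa/2+o_\varrho(1)$. For small $\varrho$, the proposition applies and gives $\limsup\|\theta_n-\theta^*\|\le\eta/2+o_\varrho(1)\le\eta$. $\square$

### A.4 Exact convergence

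**Proof of Theorem 2.1(ii).** Let $p^\circ$ be uniform on $\Sigma$. By compactness, $\mathcal K\subseteq(1-s)\Lambda+s\Theta(p^\circ)$ for some $s\in(0,1)$. So every point of $\mathcal K$ equals $\Theta(p^*)$ for some $p^*\in\Pi$ with all entries at least $\eta:=2^{-m}s$.

Take $N,\kappa$ from Proposition A.4 for this $\eta$, and apply Lemma A.5 with $\kappa'=\kappa/(2\sqrt m)$. For $p\in\Pi$, give noise stage $\tau$ the convolution of $\tilde\nu_{p_\tau}$ with the uniform law on $[-\kappa',\kappa']$. The first $\ell$ moments still do not depend on $p$.

Let $\mu^p_\sigma$ be the resulting law of (10). It is affine in $p$, has mean $-w\sigma$, and is within $\kappa$ of the corresponding ladder law. Hence

$$\limsup\|\hat p_n-p\|_\infty\le\eta\quad\text{a.s.}\tag{11}$$

Let $E=\{(X,\sigma)\in\mathbb R^m\times\Sigma:\sigma_iX_i\ge0\text{ for all }i\}$, a closed set. Call a probability measure $\pi$ on $E$ *$p$-stationary* if $X+Y$ has the same law as $X$ when $(X,\sigma)\sim\pi$ and, conditionally, $Y\sim\mu_\sigma^p$.

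*Step 1: there is at most one $p$-stationary measure.* Let $A$ be the total mass of the atoms of $X_i$. With probability $2^mw$, independently of $(X,\sigma)$, the increment $Y$ comes from a noise stage. In that case $Y_i$ has a conditional density. Otherwise $Y_i$ lies in a fixed finite set, and $X_i+Y_i$ can be an atom of the law of $X_i$ only if $X_i$ lies in a fixed countable set. Stationarity gives $A\le(1-2^mw)A$, so $A=0$.

It follows that $\sigma=\sigma(X)$ almost surely. The law of $X$ is therefore invariant for the Markov chain $X\mapsto X+Y$ with $Y\sim\mu^p_{\sigma(X)}$.

Every $\mu^p_\sigma$ dominates a positive multiple of the uniform law on each segment $[-\kappa',\kappa']\tau$. Choose linearly independent $\tau^1,\dots,\tau^m\in\Sigma$. The $lm$-step kernel from $X$ then dominates a measure equivalent to Lebesgue measure on $X+\{\sum s_i\tau^i:|s_i|<l\kappa'\}$. These sets exhaust $\mathbb R^m$, so the chain is Lebesgue-irreducible. Such a chain has at most one invariant probability measure (Meyn and Tweedie, 2009, Chapter 10).

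*Step 2: convergence.* Define $\mathcal L$ using $\mu^p_\sigma$. Since $x_n\to0$, Lemma A.2 shows that the running average of $\mathcal LG(X_n)$ tends to zero almost surely for each admissible $G$. Let $\pi_n$ be the running average of the point masses at $(X_n,\sigma(X_n))$.

The function $G(X)=\sqrt{\rho^2+\|X\|^2}$ is admissible, and its Hessian has norm at most $1/\rho$. Hence

$$\mathcal LG(X)\le-\frac w{\sqrt2}\mathbb 1\{\|X\|\ge\rho\}+\frac C\rho,$$

with $C$ independent of $p$. Almost surely, for all integers $\rho\geq1$,

$$\limsup_n\pi_n(\|X\|\ge\rho)\le C'/\rho.\tag{12}$$

So $(\pi_n)$ is tight. Now let $G$ range over a countable subset of $C_c^1(\mathbb R^m)$ that is uniformly dense in $C_0(\mathbb R^m)$. The function $(X,\sigma)\mapsto\int[G(X+y)-G(X)]\mu^p_\sigma(dy)$ is bounded and continuous on $E$. Thus every limit point of $(\pi_n)$ is $p$-stationary.

By Step 1, $\pi_n$ converges almost surely to the unique $p$-stationary measure $\pi^p$. Let $F(p)$ be its $\sigma$-marginal. Then $\hat p_n\to F(p)$. Taking $G(X)=X_i$ shows that $F(p)\in\Pi$. By (7) and (11),

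$$\theta_n\to\Theta(F(p))\text{ on almost all runs},\qquad\|F(p)-p\|_\infty\le\eta.$$

*Step 3: hitting the target.* The measures $\pi^p$ are uniformly tight by (12), and $\mu^p_\sigma$ is continuous in $p$ in total variation. So if $p^l\to p$, every limit point of $\pi^{p^l}$ is $p$-stationary and equals $\pi^p$. Hence $F$ is continuous.

The map $p\mapsto p^*+p-F(p)$ sends $\Pi$ into itself: it preserves the affine constraints, and its entries are nonnegative because $p^*_\tau\ge\eta$. Brouwer's theorem gives a fixed point, at which $F(p)=p^*$. The corresponding noise yields $\theta_n\to\Theta(p^*)$. $\square$

## B Proof of Theorem 2.3

We first note why this theorem bounds the set of possible limits. Under $\mathcal B_2$–$\mathcal B_4$, if $\theta_n\to\theta^*$, then $\sum\alpha_nf(\theta_n)$ converges by Lemma A.1. Since $\sum\alpha_n=\infty$, a separating hyperplane argument forces $0\in h(\theta^*)$.

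We use a standard consequence of Hardt's triviality theorem (Bochnak et al., 1998, Section 9.3). For a continuous semialgebraic map, the points whose fibers have dimension $e$ form a semialgebraic set $B_e$. If $B_e$ is nonempty, its preimage has dimension $\dim B_e+e$.

*Part (i).* Fix a tie pattern $T=(T_y)_{y\in\mathcal O}$, where $T_y$ is the set of actions maximizing $\psi(y,a)^T\theta$. There are finitely many patterns. Put $t=\sum_y(|T_y|-1)$.

For almost every $\psi$, the matrix $\Phi$ has rank $d$, and the $t$ tie equations define a subspace $Z$ of dimension $\max(d-t,0)$. If $t\ge d$, this pattern contributes at most the origin. Assume $t<d$.

Consider the policies that choose one action from $T_y$ for each $y$. Let $\mathcal D$ be the convex hull of the stationary state-action distributions of their $\epsilon$-randomizations. Its elements are strictly positive, and

$$q:=\dim\mathcal D\le\prod_y|T_y|-1\le2^t-1.$$

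At a point with pattern $T$, all these policies have the same expected bootstrap term, because they differ only in tied actions. Their vector of expected temporal-difference errors is therefore $r-L\theta$, for a single matrix $L$ that does not depend on $r$. Only these policies can be greedy near that point. So every equilibrium with pattern $T$ satisfies

$$\Phi^T\mathrm{diag}(\mu)(r-L\theta)=0\quad\text{for some }\mu\in\mathcal D.\tag{13}$$

For each $(\theta,\mu)\in Z\times\mathcal D$, this imposes $d$ independent linear conditions on $r$. The triples $(\theta,\mu,r)$ solving (13) thus form a semialgebraic set of dimension $|\mathcal S||\mathcal A|+q-t$. For almost every $r$, the fiber has dimension at most $q-t$, and is empty if $q<t$. Its projection to $\theta$ has dimension at most

$$\min(d-t,\;2^t-1-t).$$

Let $m=\lceil\log_2(d+1)\rceil$. If $t\ge m$, the first term is at most $d-m$. If $t<m$, the second is at most $2^{m-1}-m\le d-m$. This proves (i).

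*Part (ii).* It suffices to show $q\le t$, since a zero-dimensional semialgebraic set is finite. We use the linear description of stationary state-action distributions (Puterman, 1994, Chapter 8). Identify $\mathcal O$ with $\mathcal S$. Let $\pi^0$ be the $\epsilon$-randomization of one of the policies above, and write $\mu(s)=\sum_a\mu(s,a)$. Consider the linear map

$$\mu\mapsto\big(\mu(s,a)-\pi^0(a|s)\mu(s)\big)_{s,a}.$$

On $\mathcal D$, its entries vanish for $a\notin T_s$ and sum to zero over $a$ for each $s$. So its image lies in a space of dimension $t$.

Suppose the map annihilates a difference $\Delta$ of two points in the affine hull of $\mathcal D$. By the balance equations, $\Delta(s)$ is an invariant signed measure of total mass zero for the irreducible chain of $\pi^0$. Hence $\Delta=0$. The map is injective on the affine hull, so $q\le t$.

*The converse.* At $\theta^\circ=(0,\beta\mathbf 1)$, the vectors $f_\tau(\theta^\circ)=w(-\tau,2\chi(\tau))$ sum to zero and span $\mathbb R^d$. So $0$ is interior to their convex hull, and this persists under small changes of the vectors.

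For a nearby model, define $H$ as in Section A.3. It has rank $m$, and its $k$-dimensional kernel passes close to $\theta^\circ$. Every sign pattern of $H\theta$ occurs arbitrarily close to each point of $\ker H$. For $\theta\in\ker H$ near $\theta^\circ$, the set $h(\theta)$ therefore contains a vector close to each $f_\tau(\theta^\circ)$. Hence $0\in h(\theta)$. $\square$

## C Details of the MDP Used in Section 3.2

**Construction.** Start from $\mathsf M_3$, where $m=2$, $\chi(\tau)=\tau_1\tau_2$, and $\beta=1/2$. Let $p^\pm\in\Pi$ be uniform on $\{\tau:\chi(\tau)=\pm1\}$. Take $N$ from Proposition A.4 with $w=1/21$ and $\eta=1/10$. Add a fourth parameter $v$, and make three changes.

1. At the noise stages $\pm(1,-1)$, use the law $\nu_{1/2}$ of Section A.3 with a sufficiently large $R=R^-$. Use no other reward noise.

2. Let $K_i=R^+\lambda^i$, with $R^+$ chosen below. Immediately after each noise stage $\tau=\pm(1,1)$, insert one step before the next blank companion. For $1\le j\le N^2$, this step visits a new state $g_{\tau,j}$ with probability $q_j=1/((2-\epsilon)NK_{2j-1})$. Otherwise it visits a new blank state. The new states have zero reward, and
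$$\phi(g_{\tau,j},+1)=\gamma^{-1}K_{2j-1}e_4,\qquad\phi(g_{\tau,j},-1)=-\gamma^{-1}K_{2j}e_4.$$

3. Append a one-state stage, with its blank companion, having feature $e_4$ and reward $r_0$ for both actions.

The mean cycle length rises from $17$ to $21$, so indeed $w=1/21$. Conditions $\mathcal B_1$ and $\mathcal B_2$ are clear. For $\epsilon'=\epsilon$, stationarity and the Cauchy–Schwarz inequality give $\theta^TA_{\mathbf a}\theta\ge(1-\gamma)\mathbb E[(\phi^T\theta)^2]$, so $\mathcal B_4$ holds.

Actions at the new states affect neither rewards nor transitions. Values therefore still depend only on the decision action.

**Behavior common to both algorithms.** The parameter $v$ evolves autonomously, with drift $w(r_0-v)-C_{\mathrm{sign}(v)}v$ for constants $C_\pm>0$ that do not depend on $r_0$. Choose $r_0=1+C_+/w$. Then $(v-1)$ times the drift is at most $-w(v-1)^2$. The Robbins–Siegmund theorem, applied to $(v_n-1)^2$, gives $v_n\to1$.

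The bootstrap contributions of the noise stages $\pm(1,1)$ cancel in expectation. So the drift of $(x,z)$ is still (4), and (7) holds for both algorithms.

**Expected SARSA.** Once $v_n>0$, the greedy action at $g_{\tau,j}$ is $+1$. The expected bootstrap term on entering that state is

$$v_n\big[(1-\epsilon/2)K_{2j-1}-(\epsilon/2)K_{2j}\big]=0,$$

by the choice of $\lambda$. Up to $O(\|x_n\|)$, the increments of $x$ are therefore given by (10). Their laws $(\mu_\sigma^-)$ form a $(p^-,N,R^-)$-ladder. Proposition A.4 and (7) give

$$\limsup_n|z_n+1/2|\le4/10.$$

**SARSA(0).** At $x=0$ and $v=1$, a visit to noise stage $\tau=\pm(1,1)$ produces the increment $K_{2j-1}\tau$ with probability $q_j(1-\epsilon/2)=1/(2NK_{2j-1})$. It produces $-K_{2j}\tau$ with probability $q_j\epsilon/2=1/(2NK_{2j})$.

Together, the two stages put mass $w/(2NK_i)$ at each of $\pm K_i(1,1)$, for $1\le i\le2N^2$. The rest of the increment law is $\mu^-_\sigma$ with some mass removed from the origin, so its second moment does not depend on $R^+$. For large $R^+$, we have $\sum q_j<1$, and these laws form a $(p^+,N,R^+)$-ladder. Since $x_n\to0$ and $v_n\to1$, Proposition A.4 and (7) give

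$$\limsup_n|z_n-3/2|\le4/10.$$

The greedy decision action is thus eventually $+1$ for SARSA(0) and $-1$ for Expected SARSA. Splitting blank states as in Section 3.1 makes the rewards deterministic, which proves Theorem 3.1. $\square$
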